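\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dom}{dom}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}

\title{On finite infimizers of unbounded polyhedral convex set optimization problems: a direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In polyhedral convex set optimization one minimizes a set-valued mapping that has a convex polyhedron as its graph. A finite infimizer is a finite collection of points and directions whose values generate the infimum. Hey and Löhne proved that, even for unbounded problems, every finite infimizer of an associated vector linear program yields a finite infimizer of the set optimization problem. Their proof rests on four propositions about projections, recession cones and hulls of unions of polyhedra. We derive the theorem from the definitions by regrouping a single sum. The argument uses no result about polyhedra and is valid for arbitrary set-valued mappings. Their existence theorem for finite infimizers follows as a corollary.

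\medskip
\noindent
{\bf Keywords:} set optimization, finite infimizer, vectorial relaxation, vector linear programming

\medskip
\noindent{\bf MSC 2010 Classification: 90C99, 90C29, 90C05}
\end{abstract}

\section{Introduction}

Let $F:\R^n\rightrightarrows\R^q$ be a {\em polyhedral convex} mapping, which means that
$$\gr F:=\{(x,y)\in\R^n\times\R^q\mid y\in F(x)\}$$
is the solution set of finitely many linear inequalities. Given a polyhedral convex cone $C\subseteq\R^q$, write $V\preccurlyeq_C W$ if $W\subseteq V+C$. These data define the {\em polyhedral convex set optimization problem}
\begin{equation}\label{P}
  \min F(x)\quad\text{w.r.t. }\preccurlyeq_C\quad\text{s.t. }x\in\R^n. \tag{P}
\end{equation}
Its {\em vectorial relaxation} is the vector linear program
\begin{equation}\label{VR}
  \min f(x,y):=y\quad\text{w.r.t. }\leq_C\quad\text{s.t. }(x,y)\in\gr F, \tag{VR}
\end{equation}
where $v\leq_C w$ stands for $w-v\in C$. Both problems have the {\em upper image} $\P:=\bigcup_{x\in\R^n}F(x)+C$, which plays the role of the infimum. We assume $\gr F\neq\emptyset$ throughout, since an infeasible problem has no finite infimizer. The cone $C$ need not be pointed or have interior points, and $\P$ may contain lines.

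In the complete lattice approach to set optimization \cite{HeydeLoehne}, a solution has to attain the infimum and has to consist of minimizers. For polyhedral problems the first requirement is expressed by {\em finite infimizers}. They were introduced by Löhne \cite{book} for vector linear programs and by Löhne and Schrage \cite{LS,LSnote} for bounded instances of \eqref{P}, where they are computed by solving \eqref{VR}. Hey and Löhne \cite{HL} extended the notion to unbounded instances by admitting directions. Their main result \cite[Theorem~11]{HL} states that the $x$-components of a finite infimizer for \eqref{VR} form a finite infimizer for \eqref{P}, once the zero direction has been deleted. They also construct a finite infimizer from the vertices and extremal directions of a line-free upper image \cite[Theorem~10]{HL}.

The obstacle in both theorems is the deletion of zero, because a direction $(0,y)$ can be indispensable for \eqref{VR}. In \cite{HL} it is overcome by a structural analysis. The nonempty values of $F$ and of its recession mapping have a common recession cone (Proposition~2 there). Decomposing polyhedra into a polytope and this cone gives a description of the convex and conic hulls of their unions (Proposition~4). From this it is deduced that zero can be deleted (Proposition~7). The proof of the main result further uses a reformulation of the definition that relies on the recession cone of the image of $F$ (Proposition~3).

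Later work has characterized the existence of solutions \cite{exist,natural} and provided a solution method for all instances of \eqref{P} \cite{method}. As far as infimizers are concerned, it builds on \cite{HL}. The closest argument is the last paragraph of the proof of \cite[Theorem~3.3]{exist}, where generators of $\P$ are lifted to $\R^n$ and lines in $\P$ are already allowed. This lifting requires \cite[Proposition~3]{HL}, and zero directions are dropped without a separate argument. The proof of \cite[Proposition~6.2]{method} invokes \cite[Propositions~2 and~4]{HL}. We are not aware of a second proof of \cite[Theorem~11]{HL}.

In this article we prove that theorem without any of the four propositions and without substitutes for them. The idea that the convex hull term should absorb the contribution of the zero direction is due to Hey and Löhne; it appears in the proof of their Proposition~7. Our observation is that this can be done for one point at a time inside the graph of $F$, where it amounts to the definition of a recession direction. The shape of the values of $F$ and of their hulls then plays no role. We also reverse the order of the two theorems and obtain existence from the result on \eqref{VR}.

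\section{Preliminaries}

We write $\conv S$ for the set of convex combinations and $\cone S$ for the set of nonnegative linear combinations of elements of $S$, with $\cone\emptyset=\{0\}$. The {\em recession cone} of a nonempty set $S$ is
$$0^+S:=\{d\mid z+\mu d\in S\text{ for all }z\in S\text{ and all }\mu\geq0\}.$$
For a nonempty polyhedron $S=\{z\mid Bz\geq b\}$ this is the set $\{d\mid Bd\geq0\}$, which serves as the definition in \cite{HL}. The {\em recession mapping} $G$ of $F$ is given by $\gr G=0^+\gr F$. Adding one direction at a time, we get
\begin{equation}\label{rec}
  \gr F+\cone\gr G=\gr F.
\end{equation}
We set $\dom F:=\{x\mid F(x)\neq\emptyset\}$ and $F[X]:=\bigcup_{x\in X}F(x)$, and likewise for $G$. The image of a set $Z$ under the linear map $f(x,y)=y$ is denoted by $f[Z]$.

This is all that the main result, Theorem~\ref{main}, requires. The rest of this section recalls classical facts that are used only in its corollaries.

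A {\em V-representation} of a set $S$ is a pair $(V,D)$ of finite sets with $V\neq\emptyset$, $0\notin D$ and $S=\conv V+\cone D$. Clearly $V\subseteq S$ and $D\subseteq 0^+S$ in this case. For completeness we prove Minkowski's theorem, using the well-known support reduction from the theory of elementary vectors, see e.g.\ \cite{MR,Rock}.

\begin{proposition}\label{mink}
Every nonempty convex polyhedron $S$ has a V-representation.
\end{proposition}
\begin{proof}
Splitting each variable into a difference of nonnegative ones and adding slack variables, we can write $S=\{Lw\mid w\geq0,\ Mw=b\}$ with matrices $L$ and $M$. Let $K:=\{(w,t)\geq0\mid Mw=tb\}$. For each support that occurs in $K\setminus\{0\}$, choose one element of $K$ with this support, scaled so that $t\in\{0,1\}$. Let $E$ be the finite set of chosen elements. If $z\in K\setminus\{0\}$ and $e\in E$ have the same support and $\alpha:=\min\{z_i/e_i\mid e_i>0\}$, then $z-\alpha e$ belongs to $K$ and has smaller support. By induction, $K=\cone E$.

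Set $V:=\{Lw\mid(w,1)\in E\}\subseteq S$ and $D:=\{Lw\mid(w,0)\in E\}\setminus\{0\}\subseteq0^+S$. Then $\conv V+\cone D\subseteq S$. Conversely, if $(w,1)\in K$ is written as a nonnegative combination of $E$, the coefficients of the elements with $t=1$ sum to one. Hence $Lw\in\conv V+\cone D$.
\end{proof}

A {\em vertex} of a polyhedron $S$ is an extreme point of $S$. An {\em extremal direction} is a nonzero $d\in0^+S$ such that $d=u+w$ with $u,w\in0^+S$ forces $u,w\in\cone\{d\}$. If $(V,D)$ is a V-representation of a set $S$, then $S$ is a polyhedron with $0^+S=\cone D$. If in addition $S$ is free of lines, its vertices and its extremal directions (one from each ray) form a V-representation as well. These textbook facts \cite[Chapters~7 and~8]{Schrijver} are also presupposed in \cite{HL}, and we need them only in Corollary~\ref{vertices}.

Note that $V$ contains every vertex. Indeed, a vertex $p+d$ with $p\in\conv V$ and $d\in\cone D$ is the midpoint of $p$ and $p+2d$, so $d=0$, and a vertex in $\conv V$ lies in $V$. Similarly, $D$ contains a positive multiple of every extremal direction, as is seen by writing that direction as a nonnegative combination of $D$.

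\section{Finite infimizers}

We recall the notion of a finite infimizer and spell out its meaning for the vectorial relaxation.

\begin{definition}[{\cite[Definition~5]{HL}}]\label{def}
Let $\emptyset\neq\bar X\subseteq\dom F$ and $\hat X\subseteq\dom G\setminus\{0\}$ be finite. The pair $(\bar X,\hat X)$ is a {\em finite infimizer} for \eqref{P} if
\begin{equation}\label{infP}
  F[\R^n]\subseteq\conv F[\bar X]+\cone G[\hat X]+C.
\end{equation}
\end{definition}

As in \cite{HL}, this definition is applied to \eqref{VR} by means of the mapping whose value at $(x,y)$ is $\{y\}$ on $\gr F$ and empty elsewhere. Its recession mapping has the value $\{y\}$ on $\gr G$ and is empty elsewhere. Thus a finite infimizer for \eqref{VR} is a pair of finite sets $\emptyset\neq\bar Z\subseteq\gr F$ and $\hat Z\subseteq\gr G\setminus\{0\}$ with
\begin{equation}\label{infVR}
  F[\R^n]\subseteq\conv f[\bar Z]+\cone f[\hat Z]+C.
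\end{equation}

\begin{remark}
Condition \eqref{infP} holds if and only if its right-hand side equals $\P$. This follows from $C+C=C$ and from
$$\conv F[\bar X]+\cone G[\hat X]\subseteq f[\gr F+\cone\gr G]=F[\R^n],$$
where we used the convexity of $\gr F$ and \eqref{rec}. This reformulation is not needed below.
\end{remark}

\section{Computation and existence of finite infimizers}

We begin with the main result, by which a finite infimizer for \eqref{P} can be computed from the vector linear program \eqref{VR}.

\begin{theorem}[{\cite[Theorem~11]{HL}}]\label{main}
Let $(\bar Z,\hat Z)$ be a finite infimizer for \eqref{VR}, where
$$\bar Z=\{(\bar x_1,\bar y_1),\ldots,(\bar x_k,\bar y_k)\},\qquad
  \hat Z=\{(\hat x_1,\hat y_1),\ldots,(\hat x_l,\hat y_l)\}.$$
Then the sets $\bar X:=\{\bar x_1,\ldots,\bar x_k\}$ and $\hat X:=\{\hat x_1,\ldots,\hat x_l\}\setminus\{0\}$ form a finite infimizer for \eqref{P}.
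\end{theorem}
\begin{proof}
Since $\bar y_i\in F(\bar x_i)$ and $\hat y_j\in G(\hat x_j)$, we have $\emptyset\neq\bar X\subseteq\dom F$ and $\hat X\subseteq\dom G\setminus\{0\}$. By \eqref{infVR}, any $y\in F[\R^n]$ can be written as $y=\sum_i\lambda_i\bar y_i+\sum_j\mu_j\hat y_j+c$ with $\lambda_i,\mu_j\geq0$, $\sum_i\lambda_i=1$ and $c\in C$. Put $r:=\sum_{j:\,\hat x_j=0}\mu_j\hat y_j$. By \eqref{rec},
$$(\bar x_i,\bar y_i+r)=(\bar x_i,\bar y_i)+\sum_{j:\,\hat x_j=0}\mu_j(\hat x_j,\hat y_j)\in\gr F,$$
that is, $\bar y_i+r\in F(\bar x_i)$ for all $i$. Hence
\[
  y=\sum_i\lambda_i(\bar y_i+r)+\sum_{j:\,\hat x_j\neq0}\mu_j\hat y_j+c
  \;\in\;\conv F[\bar X]+\cone G[\hat X]+C. \qedhere
\]
\end{proof}

\begin{remark}\label{general}
The proof uses no property of $C$, and \eqref{rec} holds for every nonempty graph. With finite infimizers defined by \eqref{infP} and \eqref{infVR}, the theorem is therefore true for any set-valued mapping between real vector spaces and any subset $C$ of the image space. In this generality the values of $F$ need not have a common recession cone, nor be sums of a polytope and a cone, so the intermediate results of \cite{HL} are not available.
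\end{remark}

The next example shows why the sum is regrouped. A term-by-term comparison of \eqref{infVR} and \eqref{infP} fails, even under the assumptions of \cite{HL}.

\begin{example}
Let $n=1$, $q=2$, $C=\R^2_+$, $d=(-1,1)^T$ and $\gr F=\cone\{(0,d)\}$. Then $G=F$, and $\P=\cone\{d,(1,0)^T\}$ is free of lines. The sets $\bar Z=\{0\}$ and $\hat Z=\{(0,d)\}$ form a finite infimizer for \eqref{VR}, and Theorem~\ref{main} gives $\bar X=\{0\}$ and $\hat X=\emptyset$. The vector $d\in f[\hat Z]$ does not belong to $\cone G[\hat X]+C=C$. It is covered by $\conv F[\bar X]$ instead.
\end{example}

To obtain existence, it suffices to apply Theorem~\ref{main} to generators of the graph. Nothing has to be known about the upper image or its recession cone.

\begin{corollary}\label{existence}
Every feasible problem \eqref{P} has a finite infimizer.
\end{corollary}
\begin{proof}
By Proposition~\ref{mink}, $\gr F$ has a V-representation $(\bar Z,\hat Z)$. Applying the linear map $f$ gives
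\begin{equation}\label{image}
  F[\R^n]=\conv f[\bar Z]+\cone f[\hat Z].
\end{equation}
Since $0\in C$, condition \eqref{infVR} holds, and Theorem~\ref{main} applies.
\end{proof}

Finally, we recover the particular infimizer constructed by Hey and Löhne.

\begin{corollary}[{\cite[Proposition~9 and Theorem~10]{HL}}]\label{vertices}
Let $\P$ be free of lines. Let $v_1,\ldots,v_k$ be its vertices and $d_1,\ldots,d_t$ its extremal directions outside $C$, one from each ray. Then there are $\bar x_i$ with $v_i\in F(\bar x_i)$ and $\hat x_j$ with $d_j\in G(\hat x_j)$. For every such choice, $(\{\bar x_1,\ldots,\bar x_k\},\{\hat x_1,\ldots,\hat x_t\}\setminus\{0\})$ is a finite infimizer for \eqref{P}.
\end{corollary}
\begin{proof}
Let $(\bar Z,\hat Z)$ be a V-representation of $\gr F$. By Proposition~\ref{mink}, the cone $C$ is generated by a finite set $D_C$, and \eqref{image} gives
$$\P=\conv f[\bar Z]+\cone\bigl(f[\hat Z]\cup D_C\bigr).$$
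Hence each $v_i$ lies in $f[\bar Z]$, and each $d_j$, being outside $C$, is a positive multiple of an element of $f[\hat Z]$. Thus the $\bar x_i$ and $\hat x_j$ exist. As $\P$ is generated by its vertices and extremal directions, we have
$$F[\R^n]\subseteq\P\subseteq\conv\{v_1,\ldots,v_k\}+\cone\{d_1,\ldots,d_t\}+C.$$
So, for every choice, the points $(\bar x_i,v_i)$ and the nonzero directions $(\hat x_j,d_j)$ form a finite infimizer for \eqref{VR}, and Theorem~\ref{main} applies.
\end{proof}

\section{Conclusions}

The passage from a finite infimizer for \eqref{VR} to one for \eqref{P} needs two facts only: adding a recession direction does not lead out of the graph, and the weights of a convex combination sum to one. Polyhedral convexity serves to guarantee that a finite infimizer exists, and the absence of lines serves to describe one by vertices. Minimality, the second ingredient of a solution, is a separate matter, for which we refer to \cite{exist,natural,method}.

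\end{document}
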